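# MAC design without trusted addresses: the cost of serving every selfish station

Claude

*Autonomous unpublished manuscript*

***Abstract*—An access point can discipline selfish WiFi stations by suppressing their acknowledgments, provided that it can tell them apart and count them. A programmable card, however, can use many MAC addresses. We determine what this costs on a slotted channel with collision detection. The stations are saturated, have one radio each, do not collude, and maximize expected throughput. Their number is fixed during a session but uncertain, for instance Poisson with mean $N$. As $N\to\infty$, the shortest session in which an equilibrium gives $g$ frames to every station with high probability has**

$$(1+o(1))\,\min_{q\ge 2}\Big\{\frac{N^2}{2q}+gN\max_{1\le k\le q}\,k\prod_{j=1}^{k-1}\Big(1-\frac jq\Big)\Big\}$$

**slots, with $q$ and $k$ integers. Thus one frame per station takes about $1.075\,N^{4/3}$ slots. Equal shares require about $N^2/4$ collisions. The lower bound covers all protocols, even in approximate Bayesian equilibrium. It is attained by an exact equilibrium built from acknowledgment suppression, collision tests and a lottery. We also find the leading constants for short and for long sessions when a forged collision goes undetected with a fixed probability smaller than one.**

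## I. Introduction

Random access in WiFi networks is fair only if the stations obey the backoff rules, and a station with a programmable card has no reason to obey them. Tinnirello, Giarré and Neglia [1] proposed using the Access Point (AP) as an arbitrator. In their scheme for upload traffic, the AP estimates the number $n$ of stations and computes the optimal access probability. It then drops acknowledgments (ACKs) of any station that exceeds this probability. The fair operating point becomes a Nash equilibrium.

This scheme obtains $n$ by counting MAC addresses, and it polices each address separately. But a card that can change its contention window can also change its address. If it shows $k$ addresses, it is counted $k$ times and receives $k$ allowances. We ask whether an arbitrator can still protect every station, and how much channel time it must spend to do so.

Other defenses also rest on attributing frames to stations. They include selective jamming [2], feedback-driven ACK dropping [3], [4], and contention window retaliation, which withstands time-varying deviations [5]. For anonymous stations that minimize delay, linear-time equilibria exist when $n$ is known [6].

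When $n$ is unknown, false identities (Sybils [7]) are a serious obstacle. An agent that simulates several honest agents destroys equilibria in message-passing networks [8]. A prior-free rule for sharing a reward can distribute at most a fraction $n/2^{n-1}$ of it if Sybils are to be unprofitable [9]. Radios offer a way out, because one device cannot do everything that two can. Such resource tests were introduced in [10] and developed for multichannel networks in [11], [12]. Tests based on forced collisions go back at least to [13]. That literature designs procedures for limiting false identities. To our knowledge, it does not determine the least channel time needed to make them unprofitable.

In this paper we determine that time, including the leading constant. We consider a fixed population of about $N$ saturated, risk-neutral, single-radio stations, whose exact number is uncertain in the sense of Assumption 2.1. Deviations are unilateral but otherwise arbitrary. With reliable collision detection, guaranteeing $g$ frames per station takes the number of slots displayed in the abstract (Theorem 3.1). This number is asymptotic to

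$$\tfrac32\,e^{-1/3}g^{2/3}N^{4/3}\quad\text{if } g=o(N),\qquad\qquad gN+N^2/4\quad\text{if } g\ge N/4 .$$

If $n$ were known, $gn+O(bn)$ slots would suffice with $b$-bit addresses. For short sessions the optimal protocol is deliberately unequal: most frames go to a lottery winner, and a station with several identities forfeits its chance to win.

The lower bound rests on one observation. A radio can simulate $k$ stations perfectly unless some collision involves only those stations. The collisions of any protocol therefore define a graph, and cheating succeeds on its independent sets. A theorem of Bollobás [14] identifies the best graphs. The simulation idea, the collision test and Bollobás's theorem are all earlier work. Our contribution is the reduction that joins them and the mechanisms that match it.

Section II defines the game and proves the lower bound. Section III designs the optimal mechanism. Section IV treats long sessions, forged collisions and bidirectional traffic, and Section V concludes.

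## II. Channel access with forgeable addresses: a game-theoretic analysis

### A. Station strategies

A session has $H$ slots and $n$ saturated stations. Each station has one radio and a private $b$-bit address. The addresses are distinct and otherwise uniformly random.

In each slot a station stays silent or sends a control or data frame. The content of the frame, including its source address, is arbitrary. Everyone observes the outcome, which is *idle*, the frame itself, or *collision*, according as zero, one, or several stations transmit. The AP decides whether to acknowledge a data frame and discards the frames it does not acknowledge. After each slot it may broadcast any message at no cost.

A station may also transmit a *forged collision*. If nobody else transmits, the outcome is *collision* with probability $\rho$ and *invalid* otherwise, independently of the past. Here $\rho\in[0,1)$ is fixed. The case $\rho=0$ is the usual collision channel, on which a lone station cannot cause a collision.

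A *protocol* consists of a randomized rule to which the AP is committed and a strategy $s$ recommended to all stations. A strategy maps the station's address, its private coins and the public history to an action. Roles may thus depend on addresses, and the AP can supply public randomness. Neither the AP nor the stations are told $n$.

The number $n$ has a known distribution $\pi$ on $\{1,\dots,2^b\}$. All quantities other than $\rho$ may depend on a parameter $N\to\infty$.

*Assumption 2.1:* Under $\pi$, $n/N\to1$ in probability. Moreover

$$\delta:=\sum_{n\in\mathbb Z}|\pi(n+1)-\pi(n)|=o(N^{-1/3}),\qquad 2\log_2N\le b=o(N^{1/3}).$$

A Poisson law of mean $N$, conditioned on $1\le n\le 2^b$, has $\delta=O(N^{-1/2})$ and qualifies. Assumption 2.1 is in force in every asymptotic statement, except in Remark 3.1. We fix $\eta\to0$ such that the window $W=\{m:|m-N|\le\eta N\}$ satisfies $\pi(W)\to1$.

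### B. Station utility and equilibria

The utility of station $i$ is the number $R_i$ of its acknowledged data frames, whatever addresses they carry. Let $V_n(s')$ be the expected utility of a station that plays $s'$ against $n-1$ stations playing $s$. As usual under population uncertainty [15], a station that is present weights $n$ by $n\pi(n)$, so we put

$$U(s')=\sum_n n\,\pi(n)\,V_n(s').$$

By symmetry, $A:=U(s)$ is the expected total number of acknowledged data frames.

A protocol is *$\lambda$-stable* if $U(s')\le\lambda A$ for all $s'$. It is an *approximate equilibrium* if it is $(1+o(1))$-stable. It is an *exact equilibrium* if, for every $n$ and every list of addresses, no station can increase its expected utility by deviating, even if it knows $n$ and the list. Exact equilibria are $1$-stable. Our lower bounds use the weak notion and our mechanisms satisfy the strong one.

### C. Social utility

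Following [1], we measure performance by what the least favored stations receive. Consider honest play with $m$ stations. Let $\beta_m=\Pr(R_1<g)$, where $g\ge 1$ is an integer, and let $C_m$ be the expected number of slots with at least two transmitters. Put $C=\sum_m\pi(m)C_m$. Clearly $H\ge A+C$.

A protocol *guarantees $g$* if $\sum_m\pi(m)\beta_m\to0$. This allows a vanishing fraction of the stations to fall short. Our mechanisms will serve all stations simultaneously with probability tending to one.

For $k\ge1$ and $x\ge0$, define

$$\varphi_k(x)=\prod_{j=1}^{k-1}(1-jx)_+ .$$

Let $P_k$ agree with $\varphi_k$ at $0$ and at the points $1/q$, $q=1,2,\dots$. Let it be linear between consecutive points $1/q$ and constant on $[1,\infty)$. For $f>0$ put

$$\psi(f)=\max_{k\ge1}kP_k(f),\qquad T(N,g)=\min_{q=2,3,\dots}\Big\{\frac{N^2}{2q}+gN\psi(1/q)\Big\}.\tag{1}$$

*Remark 2.1:* These functions have the following properties.

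(a) $P_k$ and $\psi$ are convex and nonincreasing, and $\varphi_k\le P_k\le1$.

(b) If $k(k-1)\le q<k(k+1)$, then $\psi=kP_k$ and $P_k\ge1/2$ on $[\frac1{q+1},\frac1q]$. On $[1/2,\infty)$ we have $\psi=1$.

(c) $\sqrt{q/8}\le\psi(1/q)\le\sqrt q+1$, and $\psi(f)\sim(ef)^{-1/2}$ as $f\to0$.

(d) $T(N,g)=\min_{f>0}\{fN^2/2+gN\psi(f)\}\ge N^{4/3}/3$.

*Proof:* A product of nonnegative, convex, nonincreasing functions has the same three properties. This applies to $\varphi_k$ and gives (a).

For $k\le q$, the ratio of $(k+1)\varphi_{k+1}(1/q)$ to $k\varphi_k(1/q)$ is $(1+1/k)(1-k/q)$. This ratio minus one has the sign of $q-k(k+1)$. Hence the $k$ in (b) is a maximizer at both ends of the interval and, by linearity, throughout it. Also $\varphi_k(1/q)\ge1-k(k-1)/(2q)\ge1/2$. The case $q=k=1$ gives the last claim of (b).

The same $k$ satisfies $\sqrt{q/2}\le k\le\sqrt q+1$. As $q\to\infty$ we have $k\sim\sqrt q$ and

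$$\ln\varphi_k(1/q)=-\frac{k(k-1)}{2q}+O(k^3/q^2)\to-\frac12 .$$

This gives (c).

The function in (d) is linear between consecutive points $1/q$, increases on $[1/2,\infty)$, and diverges at $0$. So its minimum is $T$. If $q\le N^{2/3}$, the first term in the definition of $T$ is at least $N^{4/3}/2$. Otherwise the second is at least $N^{4/3}/\sqrt8$. ■

### D. The cloning strategy

We need a theorem of Bollobás [14], stated here for independent sets. We include the standard symmetrization proof.

*Proposition 2.1:* In a graph with $m$ vertices and $\nu$ edges, a uniformly random set of $k\le m$ vertices is independent with probability at least $P_k\big((m+2\nu)/m^2\big)$.

*Proof:* For a probability vector $x$ on the vertices, let $I_j(x)=j!\sum_S\prod_{v\in S}x_v$, where $S$ ranges over the independent sets of size $j$. Let $\ell\le P_k$ be an affine function touching $P_k$ at $(m+2\nu)/m^2$. Put

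$$\Phi(x)=I_k(x)-\ell\big(1-I_2(x)\big),$$

and take a minimizer of $\Phi$ with smallest support.

Suppose two vertices of the support are adjacent. No monomial contains both, so $\Phi$ is affine when mass is moved between them. One of them can then be emptied without increasing $\Phi$, a contradiction. So the support is independent, and $\Phi$ is symmetric and multi-affine in its variables.

For $u,v$ in the support, fix $x_u+x_v$ and all other coordinates. Then $\Phi=a+a'x_ux_v$. Minimality of the support forces $a'<0$, and hence $x_u=x_v$. The minimizer is therefore uniform on an independent set, of size $q$ say. There $\Phi=P_k(1/q)-\ell(1/q)\ge0$, so $\Phi\ge 0$ everywhere.

Now take $x$ uniform on all $m$ vertices. Then $1-I_2(x)=(m+2\nu)/m^2$, and $I_k(x)$ is at most the probability in the statement. ■

The *cloning strategy* $s_k$ draws $k-1$ further addresses uniformly, distinct from each other and from the station's own. It runs $k$ copies of $s$, one per address, with independent coins. If no copy transmits, the station is silent. If one copy transmits, the station does what that copy does. If several transmit, the station forges a collision.

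*Proposition 2.2:* For every protocol and $1\le k\le m\le2^b$,

$$V_{m-k+1}(s_k)\ge kg\left[P_k\Big(\frac{m+2(1-\rho)C_m}{m^2}\Big)-\beta_m-\frac{km}{2^b}\right].\tag{2}$$

*Proof:* The probability that an invented address belongs to another station is at most $(k-1)(m-k)/(2^b-1)\le km/2^b$. Condition on the absence of such a clash. The $m$ addresses are then uniformly random and distinct. We couple the execution with an honest execution of $m$ stations, using the same addresses and coins, in which $K=\{1,\dots,k\}$ corresponds to the copies.

Mark each slot independently with probability $1-\rho$. In both executions, a lone forgery is reported as invalid exactly in the marked slots. Build a graph $G$ on the $m$ honest stations as follows: for each marked slot with at least two transmitters, join a uniformly chosen pair of them. The mark of a slot is independent of who transmits in it. So $G$ has at most $(1-\rho)C_m$ edges in expectation.

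We claim that the two public histories agree if $K$ is independent in $G$. Suppose they agree before some slot, and let $S$ be the set of its transmitters in the honest execution.

- If $|S|\le1$, the same transmission, or none, occurs in both executions.
- If $|S|\ge2$ and $S\not\subseteq K$, at least two radios transmit in both executions.
- If $|S|\ge2$ and $S\subseteq K$, the slot is unmarked because $K$ is independent. The forgery therefore produces a collision.

The outcome is the same in each case, and so is the reply of the AP. This proves the claim.

When $K$ is independent, the deviator thus earns $\sum_{i\in K}R_i$. Its conditional expected utility is at least $kg[\Pr(K\text{ independent})-\beta_m]$. The law of $G$ is invariant under permutations of the stations. Proposition 2.1, Jensen's inequality and monotonicity therefore bound $\Pr(K\text{ independent})$ from below by the first term in the bracket of (2). Removing the conditioning costs at most the last term. ■

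### E. A lower bound for all protocols

The next result bounds the gain from cheating in terms of the number of collisions.

*Proposition 2.3:* Fix $\theta>0$. Suppose a $\lambda$-stable protocol guarantees $g$, and put $f=\max\{\theta N^{-2/3},\,2(1-\rho)C/N^2\}$. Then

$$\lambda A\ge(1-o(1))\,gN\,\psi(f).\tag{3}$$

*Proof:* By Remark 2.1(b) there is $k\le f^{-1/2}+1=O(N^{1/3})$ with $\psi(f)=kP_k(f)$ and $P_k(f)\ge1/2$. For large $N$, every $m\in W$ satisfies $k\le m\le 2^b$. Let $x_m$ be the argument of $P_k$ in (2), and let $z_m\in[0,1]$ be the positive part of the bracket. Utilities are nonnegative, so

$$U(s_k)\ge\big((1-\eta)N-k\big)\,kg\sum_{m\in W}\pi(m-k+1)\,z_m .$$

Replacing $\pi(m-k+1)$ by $\pi(m)$ changes the sum by at most $k\delta=o(1)$. The terms $\beta_m$ and $km/2^b$ then contribute $o(1)$. The sum is therefore at least $\sum_{m\in W}\pi(m)P_k(x_m)-o(1)$.

Since $1/N=o(f)$, the mean of $x_m$ under $\pi(\cdot\mid W)$ is at most $(1+\xi)f$ for some $\xi\ge 0$ with $\xi\to0$. Convexity gives

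$$P_k((1+\xi)f)\ge P_k(f)-\xi\,\big(P_k(0)-P_k(f)\big)\ge P_k(f)-\xi .$$

By Jensen's inequality, the sum is at least $P_k(f)-o(1)=(1-o(1))P_k(f)$. Finally, $U(s_k)\le\lambda A$. ■

*Theorem 2.1:* Let $\rho=0$. Every approximate equilibrium that guarantees $g$ satisfies

$$H\ge A+C\ge(1-o(1))\,T(N,g).$$

If its shares are nearly equal, in the sense that $A\le(1+o(1))gN$, then $C\ge(1/4-o(1))N^2$.

*Proof:* With $f$ as in Proposition 2.3, we have $C\ge fN^2/2-\theta N^{4/3}/2$. Adding (3) and using Remark 2.1(d),

$$A+C\ge(1-o(1))T-\theta N^{4/3}/2\ge\big(1-\tfrac32\theta-o(1)\big)T .$$

As $\theta$ is arbitrary, the first claim follows. If $A\le(1+o(1))gN$, then (3) gives $2(1-f)\le2P_2(f)\le\psi(f)\le1+o(1)$. Hence $f\ge1/2-o(1)$, which is the second claim. ■

The bound on $A+C$ counts only busy slots. It therefore applies also when idle slots are short, as they are in 802.11.

## III. Channel access mechanism design

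### A. Registration and ACK suppression

All our mechanisms have three phases. To *abandon* the session means to suppress every ACK until it ends.

**Registration.** The stations run the binary tree algorithm [16]. Address prefixes are queried depth first, starting from the empty one. A station sends a control frame exactly when its address extends the queried prefix. After a collision, both one-bit extensions are queried. Each received frame registers one *identity*. Let $m$ be the final number of identities. The AP abandons the session if an outcome is invalid, if a prefix of length $b$ collides, or if the traversal has taken more than $bm+1$ slots.

**Tests.** The AP now draws and announces a *plan*. A plan is a list of pairs of identities, with repetitions allowed, together with quotas $y_1,\dots,y_m$. Its distribution depends only on $m$ and is invariant under relabeling. Each listed pair must transmit together in one slot. If the outcome is not a collision, the AP abandons the session.

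**Data.** Identity $j$ receives $y_j$ reserved slots, in which it sends data frames. The AP acknowledges data frames in reserved slots only.

A plan must either fit in $H-bm-1$ slots or be empty, with no tests and zero quotas. Let $t_k$ be the number of tests with both members in $\{1,\dots,k\}$. With the convention $0^0=1$, define

$$v(m,k)=E\big[(y_1+\dots+y_k)\,\rho^{\,t_k}\big].$$

*Proposition 3.1:* Under honest play every station receives the quota of one identity. With $n$ stations, no unilateral deviation is profitable if

$$v(n+k-1,k)\le v(n,1)\qquad\text{for all }k\ge2.\tag{4}$$

In particular, the protocol is an exact equilibrium if (4) holds for every $n$.

*Proof:* Under honest play at most $n/2$ prefixes collide at each depth $0,\dots,b-1$, and none at depth $b$. Registration takes at most $bn+1$ slots and gives $m=n$. Every test is passed. The expected utility of each station is $v(n,1)$. This includes the case $bn+1>H$, in which the plan is empty.

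Now let one station deviate. It earns nothing unless registration is completed and the session is not abandoned. In that case every honest station has exactly one identity. Indeed, a queried prefix of its address is never idle. The query either collides, so that the next prefix is queried too, or delivers that station's own frame.

Hence $m=n-1+k$, where $k\ge0$ is the number of identities registered by the deviator. These identities are fixed before the plan is drawn. In a test between two of them no honest station transmits. Such a test is passed with conditional probability at most $\rho$, whatever happened before. In a slot reserved for an honest identity, the owner transmits and the deviator gains nothing.

Given the registration history, the deviator therefore expects at most $v(n+k-1,k)$. This is $0$ for $k=0$, equals $v(n,1)$ for $k=1$, and is bounded by (4) otherwise. ■

### B. Collision tests and a lottery

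Inequality (3) shows two ways to deter cloning. The AP can test more pairs, or it can give honest stations more to lose. A single large prize is cheap to protect, because only its winner has to be checked against everybody else. Checking the recipient is a familiar idea from allocation with costly verification [17].

Let $\rho=0$. Choose an integer $q\ge2$ and a multiple $M>q$ of $q$, and put

$$\Psi=\psi\Big(\frac1q-\frac1M\Big),\qquad Z=\lceil(\Psi-1)gM\rceil .$$

Take a table with $q$ rows and $M/q$ columns, in which one cell is the *prize cell*. If $m>M$, the plan is empty. Otherwise the AP proceeds as follows.

1. It places the identities in uniformly random distinct cells.
2. It tests every two identities in the same row.
3. It tests the occupant of the prize cell, if there is one, against every other identity.
4. It gives quota $g$ to each identity, and $Z$ more to the occupant of the prize cell.

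The whole scheme fits in

$$H=bM+1+\Big\lceil\frac{M^2}{2q}\Big\rceil+M+gM+Z\tag{5}$$

slots.

*Proposition 3.2:* For $\rho=0$ this protocol is an exact equilibrium. Whenever $n\le M$, it gives every station at least $g$ frames with certainty.

*Proof:* We check (4). Let $k\ge2$ and $m=n+k-1$. If $m>M$, then $v(m,k)=0$. Otherwise $n\le M$ and

$$v(n,1)=g+Z/M\ge\Psi g .$$

A set of $k$ identities contains no tested pair only if it avoids the prize cell and lies in $k$ different rows. Its total quota is then $kg$. The probability of lying in different rows is zero for $k>q$. For $k\le q$ it equals

$$\prod_{j=1}^{k-1}\frac{1-j/q}{1-j/M}=\prod_{j=1}^{k-1}\Big(1-\frac{j(1/q-1/M)}{1-j/M}\Big)\le\varphi_k\Big(\frac1q-\frac1M\Big).$$

By Remark 2.1(a), $v(m,k)\le kg\,P_k(1/q-1/M)\le\Psi g$. Both claims now follow from Proposition 3.1. ■

### C. The optimal session length

*Theorem 3.1:* Let $\rho=0$, let Assumption 2.1 hold, and let $g=g(N)\ge1$ be any sequence of integers. There is an exact equilibrium with $H=(1+o(1))T(N,g)$ in which all stations receive at least $g$ frames with probability tending to one. Conversely, every approximate equilibrium that guarantees $g$ has $H\ge(1-o(1))T(N,g)$. Moreover,

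$$T(N,g)=\begin{cases}(1+o(1))\,\frac32e^{-1/3}g^{2/3}N^{4/3}&\text{if } g=o(N),\\[2pt] gN+N^2/4&\text{if } g\ge N/4.\end{cases}$$

*Proof:* The converse is Theorem 2.1. For the construction, let $q$ attain the minimum in (1). Comparison with the value at $\lceil N^{2/3}\rceil$ gives $gN\sqrt{q/8}\le T=O(gN^{4/3})$. Thus $q=O(N^{2/3})$.

Let $M$ be the least multiple of $q$ that is at least $(1+\eta)N$. Then $M\sim N$, $\Pr(n\le M)\to1$, and $x:=q/M\to0$. By convexity and Remark 2.1(c),

$$\Psi=\psi\Big(\frac{1-x}{q}\Big)\le(1-2x)\,\psi\Big(\frac1q\Big)+2x\,\psi\Big(\frac1{2q}\Big)=(1+O(x))\,\psi\Big(\frac1q\Big).$$

Also $bM=o(N^{4/3})=o(T)$. So (5) equals $(1+o(1))T$, and Proposition 3.2 applies.

It remains to evaluate $T$, using Remark 2.1(d). Suppose $g\ge N/4$. For $f\le1/2$,

$$fN^2/2+gN\psi(f)\ge fN^2/2+2(1-f)gN\ge N^2/4+gN,$$

with equality at $f=1/2$.

Suppose instead that $g=o(N)$. For $a,c>0$, elementary calculus gives

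$$\min_{f>0}\big(af+cf^{-1/2}\big)=3\,(ac^2/4)^{1/3},\qquad\text{attained at } f=\big(c/(2a)\big)^{2/3}.\tag{6}$$

Take $a=N^2/2$ and $c=gN/\sqrt e$. The minimizer in (6) tends to $0$, so Remark 2.1(c) gives the stated value as an upper bound on $T$. That value is $o(N^2)$, so the $f$ attaining $T$ also tends to $0$. Remark 2.1(c) and (6) then give the matching lower bound. ■

For $g<N/4$ the choice $q=3$, with $\psi(1/3)=4/3$, already beats $q=2$. Together with Theorem 2.1, this shows that nearly equal shares are suboptimal whenever $\limsup g/N<1/4$.

*Remark 3.1:* The exponent in the condition $\delta=o(N^{-1/3})$ cannot be relaxed. Suppose $\pi$ is uniform on $w$ consecutive integers ending at $M\sim N$, so that $\delta=2/w$. Omit the row tests and take $Z=(w-1)gM$. For $n$ in the support, a deviator with more than $w$ identities makes $m>M$. With $2\le k\le w$ identities it earns at most $kg\le wg=v(n,1)$. By Proposition 3.1 the protocol is $1$-stable, and it uses $wgM+O(bM)$ slots. For $g=1$ and $w=o(N^{1/3})$ this is $o(N^{4/3})$. The case $w=1$ gives the bound for known $n$ quoted in Section I.

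## IV. Game-based MAC scheme: robustness and evaluation

A real receiver may mistake a deliberately corrupted frame for a collision. We now allow any fixed $\rho<1$. In the two regimes below, this changes only the constants.

### A. Long sessions without a load estimate

Let $h$ be the piecewise linear interpolation of $t\mapsto\rho^t$ at $t=0,1,2,\dots$. It is convex, and strictly decreasing while positive. Define $t_\rho$ by $h(t_\rho)=1/2$. Then $t_\rho=1/(2(1-\rho))$ for $\rho\le1/2$, and $t_\rho\sim(\ln2)/(1-\rho)$ as $\rho\to1$.

We use Maclaurin's inequality in the following form. If $j$ entries are drawn without replacement from a list of nonnegative numbers, their expected product is at most the $j$-th power of the mean of the list.

*Theorem 4.1:* Fix $\rho\in[0,1)$.

(a) There is an exact equilibrium, depending only on $H$, $b$ and $\rho$, in which for every $n$ each station receives exactly

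$$y(n)=\Big\lfloor\frac1n\Big(H-bn-1-\Big\lceil t_\rho\binom n2\Big\rceil\Big)_+\Big\rfloor$$

frames. For $n\in W$, its loss $H-n\min_iR_i$ is at most $(t_\rho/2+o(1))N^2$.

(b) If $H/N^2\to\infty$, every approximate equilibrium satisfies

$$E\big[H-n\min_iR_i\ \big|\ n\in W\big]\ge(t_\rho/2-o(1))N^2 .$$

*Proof:* (a) Use the empty plan if $y(m)=0$. Otherwise give every identity quota $y(m)$, and spread $\lceil t_\rho\binom m2\rceil$ tests over the pairs as evenly as possible. Choose the pairs that receive an extra test uniformly at random.

Give weight $\rho^t$ to a pair tested $t$ times. For $m\ge 2$, the mean weight is at most $h(t_\rho)=1/2$. By Maclaurin's inequality, and because $y$ is nonincreasing,

$$v(n+k-1,k)\le k\,2^{-\binom k2}\,y(n+k-1)\le y(n)=v(n,1).$$

Proposition 3.1 applies. The bound on the loss follows from the formula for $y$.

(b) Write $R_{\min}=\min_iR_i$, and let $L_m=E[H-mR_{\min}]$ under honest play with $m$ stations. Note that $L_m\ge C_m$. Suppose that, along a subsequence, the mean of $L_m$ under $\pi(\cdot\mid W)$ is at most $tN^2/2$ for a constant $t<t_\rho$.

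Let $X$ count the slots in which exactly stations $1$ and $2$ transmit. By symmetry, $EX\le L_m/\binom m2$. Use the coupling of Proposition 2.2 with $k=2$. The executions agree if none of these $X$ slots is marked. Their marks do not affect the honest execution, so this event has conditional probability $\rho^X$.

Now $mR_{\min}\rho^X\ge H\rho^X-(H-mR_{\min})$, and $E\rho^X\ge h(EX)$ by convexity. Hence

$$V_{m-1}(s_2)\ge\frac{2H}{m}\left[h\Big(\frac{L_m}{\binom m2}\Big)-\frac{L_m}{H}-\frac{2m}{2^b}\right].$$

Average over $m\in W$ as in Proposition 2.3: take the positive part of the bracket, shift $\pi$ by one, and apply Jensen's inequality. The mean of $L_m/H$ is $O(N^2/H)=o(1)$. We obtain $U(s_2)\ge2H(h(t)-o(1))$. Since $h(t)>1/2$ and $A\le H$, this contradicts approximate equilibrium. ■

For $\rho=0$, the optimal overhead of a long session is thus $(1/4+o(1))N^2$ slots, however long the session is. The scheme in (a) uses no prior on $n$. Its honest payoff is deterministic, so by Jensen's inequality it remains an equilibrium for every nondecreasing concave utility of $R_i$.

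### B. Short sessions with forged collisions

*Theorem 4.2:* Fix $\rho\in[0,1)$ and let $1\le g=o(N)$. The least session length that guarantees $g$, in exact or in approximate equilibrium, is $(1+o(1))T_\rho$, where

$$T_\rho=\tfrac32\,\big(e(1-\rho)\big)^{-1/3}g^{2/3}N^{4/3}.$$

*Proof:* The value $T_\rho$ is the minimum in (6) for $a=N^2/(2(1-\rho))$ and $c=gN/\sqrt e$.

For the lower bound we may assume $C\le T_\rho=o(N^2)$. Then the $f$ of Proposition 2.3 tends to $0$, and

$$A+C\ge(1-o(1))\,cf^{-1/2}+af-a\theta N^{-2/3}\ge(1-O(\theta)-o(1))\,T_\rho .$$

Since $\theta$ is arbitrary, the lower bound follows.

For the construction, let $f\to0$ be the minimizer in (6). Put

$$M=\lceil(1+\eta)N\rceil,\quad r=\lceil\ln N\rceil,\quad\varepsilon=2\rho^r,\quad\Psi=1+(ef)^{-1/2},\quad Z=\Big\lceil\frac{\Psi gM}{1-\varepsilon}\Big\rceil .$$

Take $N$ so large that $\varepsilon<1$ and $f\le1-\rho$. The plan is empty for $m>M$. For $m\le M$, test a uniformly random set of $\lceil f\binom m2/(1-\rho)\rceil$ pairs. Independently select at most one winner, each identity being selected with probability $1/M$. Test the winner $r$ times against every other identity. Give quota $g$ to all identities and $Z$ more to the winner.

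By Maclaurin's inequality, a station with $k\ge2$ identities passes the first set of tests with probability at most $(1-f)^{\binom k2}\le e^{-f(k-1)^2/2}$. Since $xe^{-fx^2/2}\le(ef)^{-1/2}$ for $x\ge 0$, we have $ke^{-f(k-1)^2/2}\le\Psi$. Since $\rho^r\le 1/2$, we also have $k\rho^{r(k-1)}\le\varepsilon$. For $m=n+k-1\le M$ it follows that

$$v(m,k)\le\Psi g+\varepsilon Z/M\le Z/M\le v(n,1).$$

For $m>M$ we have $v(m,k)=0$. By Proposition 3.1 the protocol is an exact equilibrium, and it serves all stations when $n\le M$. Its length is at most

$$\frac{fM^2}{2(1-\rho)}+Z+O\big((b+r+g)M\big)=(1+o(1))T_\rho .\qquad\blacksquare$$

### C. Bidirectional traffic and signaling

In [1], a station with uplink and downlink throughputs $S_u$ and $S_d$ has utility $\min\{S_u,\kappa S_d\}$. Suppose each acknowledged data slot is an exchange whose payload the station may divide freely between the two directions. Its utility is then at most $R_i\,\kappa/(1+\kappa)$, with equality for the ideal division. Our exact equilibria therefore remain exact equilibria, even if each station has its own private ratio $\kappa$.

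The lower bounds allow unlimited broadcasts by the AP. The mechanisms need only $O(\log m)$ bits per slot, to name the identities that transmit next. We have not optimized registration. With 48-bit addresses and $\rho=0$, its bound $bn+1$ exceeds the test cost in Theorem 4.1 until $n$ is about $200$.

## V. Conclusions

ACK suppression can protect every station without authenticated addresses and without knowledge of the number of stations, because a collision is evidence that two identities use different radios. For uncertain populations of size about $N$ and reliable collision detection, we found the asymptotically optimal session length for every guaranteed share. It grows as $N^{4/3}$ for one frame per station, and the overhead of a long session is about $N^2/4$ slots.

The results concern a committed AP, a population that is fixed during the session, and deviations by one station with one radio. Two cooperating radios can pass every collision test. We do not claim that the equilibria are unique, since two stations that always transmit block any protocol, as already observed in [1]. The optimal cost under arrivals and departures remains open, as does the exact curve for $\rho>0$ when $g$ is proportional to $N$.

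## References

[1] I. Tinnirello, L. Giarré, G. Neglia, "MAC design for WiFi infrastructure networks: a game-theoretic approach", arXiv:1008.4463, 2010.

[2] M. Čagalj, S. Ganeriwal, I. Aad, J.-P. Hubaux, "On selfish behavior in CSMA/CA networks", *Proc. of IEEE Infocom*, 2005.

[3] I. Dangerfield, D. Malone, D. J. Leith, "Incentivising fairness and policing nodes in WiFi", *IEEE Communications Letters*, 2011.

[4] P. Patras, H. Feghhi, D. Malone, D. J. Leith, "Policing 802.11 MAC misbehaviours", *IEEE Trans. on Mobile Computing*, vol. 15, no. 7, pp. 1728–1742, 2016.

[5] A. Banchs, J. Ortin, A. Garcia-Saavedra, D. J. Leith, P. Serrano, "Thwarting selfish behavior in 802.11 WLANs", arXiv:1311.6280, 2013.

[6] A. Fiat, Y. Mansour, U. Nadav, "Efficient contention resolution protocols for selfish agents", *Proc. of ACM-SIAM SODA*, 2007.

[7] J. R. Douceur, "The Sybil attack", *Proc. of IPTPS*, 2002.

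[8] Y. Afek, S. Rafaeli, M. Sulamy, "Cheating by duplication: equilibrium requires global knowledge", arXiv:1711.04728, 2017.

[9] B. Mazorra, N. Della Penna, "The cost of Sybils, credible commitments, and false-name proof mechanisms", arXiv:2301.12813, 2023.

[10] J. Newsome, E. Shi, D. Song, A. Perrig, "The Sybil attack in sensor networks: analysis and defenses", *Proc. of IPSN*, 2004.

[11] S. Gilbert, C. Zheng, "SybilCast: broadcast on the open airwaves", *Proc. of ACM SPAA*, 2013.

[12] S. Gilbert, C. Newport, C. Zheng, "Who are you? Secure identities in ad hoc networks", *Proc. of DISC*, 2014.

[13] D. Mónica, J. Leitão, L. Rodrigues, C. Ribeiro, "On the use of radio resource tests in wireless ad hoc networks", *Proc. of WRAITS*, 2009.

[14] B. Bollobás, "On complete subgraphs of different orders", *Math. Proc. Cambridge Philos. Soc.*, vol. 79, pp. 19–24, 1976.

[15] R. B. Myerson, "Population uncertainty and Poisson games", *Int. Journal of Game Theory*, vol. 27, pp. 375–392, 1998.

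[16] J. Capetanakis, "Tree algorithms for packet broadcast channels", *IEEE Trans. on Information Theory*, vol. 25, no. 5, pp. 505–515, 1979.

[17] E. Ben-Porath, E. Dekel, B. L. Lipman, "Optimal allocation with costly verification", *American Economic Review*, vol. 104, no. 12, pp. 3779–3813, 2014.
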